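\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,tabularx}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\setlist{topsep=3pt,itemsep=2pt}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\Sw}{\mathrm{SWAP}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\title{A Search-to-Decision Reduction for\\ Random Quantum Circuits}
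\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Arunachalam, Huang and Sinha build a random brickwork circuit by placing gates from a public Haar random gateset according to a secret labeling. For depth $d$ and $2\ell$-qubit gates on $n$ sites, they recover the labeling from the output state in time $\poly(n,2^{\ell d})$. We study the problem in which one labeling is observed with many independent gatesets, and prove that learning is then equivalent to breaking pseudorandomness. Any algorithm that distinguishes the output from a Haar random state in time $T$ with advantage $\eps$ yields an exact learner whose running time is polynomial in $T$, $1/\eps$ and the description length of a gateset. This holds at every depth, in every fixed dimension, and also for unitary queries. Hardness of this search problem therefore implies that ordinary brickwork circuits with independent Haar gates are pseudorandom at the same depth. For a single gateset we obtain a weaker equivalence, between pseudorandomness and the unpredictability of constantly many final gates. We also show that the search problem is hard for statistical query algorithms.

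\medskip
\noindent The main idea is an invariance criterion for a candidate gate: rotate the candidate and the output of the circuit by the same unitary. The correct candidate leaves the distribution exactly unchanged. A commutator argument shows that if a wrong candidate left it computationally unchanged, then so would every circuit of polynomial size, including a unitary design.
\end{abstract}

\section{Introduction}

Many classical pseudorandom objects are trusted because a search problem appears to be hard. The link is a \emph{search-to-decision reduction}, which turns any algorithm that detects planted structure into one that recovers it. Such reductions are known for noisy parities~\cite{BFKL93}, learning with errors~\cite{Reg09} and random local functions~\cite{App13,TV25}.

Random quantum circuits come with both kinds of conjecture. Beyond logarithmic depth they are believed to be hard to learn~\cite{FGSY25}. They are also natural candidates for pseudorandom states and unitaries~\cite{JLS18}; see~\cite{DHP26} for a recent discussion. Pseudorandomness is the stronger property, since a distinguisher might exploit a statistic, such as an entanglement entropy, that has no evident relation to any particular gate.

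Arunachalam, Huang and Sinha~\cite{AHS26} recently showed how to learn brickwork circuits of depth $d$ with $2\ell$-qubit gates in polynomial time when $\ell d=O(\log n)$, and suggested that pseudorandomness begins just above this scale. Locating either threshold from above would require a computational lower bound. We ask whether the two thresholds can be shown to agree without locating them:

\begin{center}
\emph{Can every algorithm that distinguishes a random circuit from Haar random\\ be turned into an algorithm that finds its gates?}
\end{center}

The model of~\cite{AHS26} makes this question approachable because it has two separate sources of randomness, a public gateset and a secret labeling. These resemble the public matrix and the secret vector in learning with errors. The resemblance suggests keeping the secret fixed and resampling the public part.

\subsection{Main results}

We answer the question affirmatively in this setting. Fix a $k$-dimensional brickwork architecture of depth $d$ on $n$ sites, each holding $\ell$ qubits. A \emph{gateset} $\cN=(G_1,\dots,G_M)$ consists of $M\ge nd/2$ independent Haar random unitaries on $2\ell$ qubits. A \emph{labeling} $x$ assigns distinct labels in $[M]$ to the gate locations,\footnote{The labels in~\cite{AHS26} are independent, and $M$ is chosen so that they are distinct with high probability.} and $U_{\cN,x}$ is the resulting circuit.

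A \emph{planted sample} for $x$ consists of a fresh gateset $\cN$ together with access to $U_{\cN,x}$. In a \emph{null sample}, the circuit is replaced by an independent Haar random unitary on all the sites. Access to $U$ may mean copies of $U\ket{0}$, queries to $U$, or queries to both $U$ and $U^\dagger$. Our reductions work in each of these three models.

\begin{theorem}[\textbf{Search-to-Decision for Random Circuits}]\label{thm:main}
Fix a constant dimension $k$ and let $d\ge1$. Suppose an algorithm running in time $T$ distinguishes planted samples for a uniformly random labeling from null samples with advantage $\eps$. Then there is an algorithm that, for every labeling $x$, recovers $x$ exactly from planted samples with probability at least $1-\delta$, in time
\[
\poly_k(M,2^\ell,T,\eps^{-1})\cdot\log(2/\delta).
\]
\end{theorem}

The lattice, depth, locality and gateset size are the same on both sides of the reduction. Several tasks therefore become hard at the same point.

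\begin{corollary}[\textbf{A Common Threshold}]\label{cor:equiv}
Let $M,2^\ell\le\poly(n)$. If one of the following tasks can be solved in polynomial time from samples, then all of them can.
\begin{enumerate}[label=$(\roman*)$]
\item Distinguish planted from null samples with advantage $1/\poly(n)$.
\item Recover every labeling with probability $1-2^{-n}$.
\item Recover a random labeling with probability $1/\poly(n)$.
\item For a random labeling and some $0\le s\le\poly(n)$, given a new gateset and $s$ copies of its output state, produce $s+1$ copies with expected fidelity $1/\poly(n)$.
\end{enumerate}
In particular, if $(ii)$ is hard, then depth-$d$ brickwork circuits with independent Haar gates give pseudorandom states, pseudorandom unitaries or strong pseudorandom unitaries, according to the access model.
\end{corollary}

The final conclusion concerns the usual ensemble, with no gateset. Our next result characterizes pseudorandomness by the last $2k$ layers. Its first two cases need only one circuit. Its third case shows that the usual pseudorandomness conjecture is itself equivalent to a search assumption, up to $2k$ layers.

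\begin{theorem}[\textbf{The Last-Gate Test}]\label{thm:last}
Let $d>2k$ and $d,M,2^\ell\le\poly(n)$. There is a set $F$ of $O_k(1)$ locations in the last $2k$ layers such that
\[
\text{pseudorandom at depth }d-2k\ \Longrightarrow\ \text{task hard at depth }d\ \Longrightarrow\ \text{pseudorandom at depth }d
\]
for each of the following ensembles and tasks.
\begin{enumerate}[label=$(\alph*)$]
\item The ensemble is one planted sample for a random labeling, with its gateset public. The task is to guess the labels on $F$ with non-negligible advantage over chance. (At depth $d-2k$ the gateset has size $M-kn$.)
\item The gates are independent and uniform in a fixed finite universal gateset that contains the identity and is closed under inverses. The task is to guess the gates on $F$ with non-negligible advantage over chance.
\item The gates are independent and Haar random. The task is to recover all labels of layer $d$ with non-negligible probability, from samples in which the last $2k$ layers are planted with one random labeling and the earlier gates are fresh, hidden Haar gates.
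\end{enumerate}
\end{theorem}

Finally, we give evidence that fresh gatesets do not make learning easy. A \emph{statistical query} to a sample asks for the expectation of an observable $O$ with $\|O\|\le1$ in the output state, up to an additive tolerance $\tau\le1$. The observable may be arbitrary and may depend on everything seen so far. The learner of~\cite{AHS26} can be run with such queries.

\begin{theorem}[\textbf{Statistical Query Lower Bound}]\label{thm:sq}
Let $M\ge3n^3d^2\ell\,2^{8\ell}$. An algorithm that draws at most $Q\ge1$ gatesets and makes at most $Q$ statistical queries of tolerance $\tau$ recovers a random labeling with probability at most
\[
5Q\tau^{-2}\left(2^{-\ell n}+2^{-\ell\lfloor d/2k\rfloor/4}\right).
\]
\end{theorem}

Thus the dependence $2^{\Theta_k(\ell d)}$ in~\cite{AHS26} is optimal in this class. We do not prove pseudorandomness unconditionally. We also do not obtain \emph{exact} recovery from a single gateset. The signal in our reduction is an average over the gateset, and more copies of one state do not amplify it.

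\subsection{Prior Work and Discussion}

Table~\ref{tab:prior} summarizes the closest results.

\begin{table}[ht]
\centering\small
\begin{tabularx}{\linewidth}{@{}llXX@{}}
\toprule
\textbf{Work}&\textbf{Circuits}&\textbf{Hardness assumed}&\textbf{Conclusion}\\
\midrule
\cite{BHH16}&Random&None&Designs of bounded order\\
\cite{AHS26}&Random&None&Learnable if $\ell d=O(\log n)$\\
\cite{SHH25}&Structured&Learning with errors&Pseudorandom unitaries\\
\cite{FGSY25}&Random&Learning or cloning one state&One-way states, signatures, commitments\\
\textbf{This work}&Random&Exact learning from many gatesets, or guessing $O_k(1)$ gates of one circuit&Pseudorandom states or unitaries\\
\bottomrule
\end{tabularx}
\caption{Results on learning and pseudorandomness for local circuits.}\label{tab:prior}
\end{table}

\textbf{Learning Random Circuits.} The algorithms of~\cite{FGZ24,KW26,AHS26} undo a candidate gate and test whether two lightcones have separated. We keep their strategy of removing one layer at a time. Like~\cite{AHS26}, we use a statistic that vanishes exactly on the correct candidate. Their signal decays exponentially with depth and needs lightcones that do not cover the system. Our signal comes from the given distinguisher, so it is available whenever a distinguisher exists.

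\textbf{Cryptography from Hardness of Learning.} Fefferman, Ghosh, Sinha and Yuen~\cite{FGSY25} base several primitives on the hardness of learning or cloning random circuit states. General connections between learning and quantum cryptography appear in~\cite{HH24,CL26}. We know of no earlier result that derives the pseudorandomness of random local quantum circuits from the hardness of learning them. Our assumption differs from that of~\cite{FGSY25}, since our learner sees more data. The same work asks whether cloning can be easier than learning. Corollary~\ref{cor:equiv} shows that in our model it cannot.

\textbf{Classical Reductions.} The nearest argument is that of Tan and Vasudevan~\cite{TV25} for random local functions. They use a transformation that preserves the planted distribution when a guess is right and mixes to the null distribution when iterated. They then apply a hybrid argument and amplify with fresh instances sharing one secret. We follow this outline. Theorem~\ref{thm:last} is an analogue of Yao's next-bit test~\cite{Yao82}. Using a distinguisher to find the last round key is also standard in block cipher cryptanalysis, where the behavior of wrong keys is usually taken as a hypothesis~\cite{HKM95}.

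\textbf{Our work.} For circuits, a wrong guess disturbs only two sites, and repeating such disturbances throughout the last layer does not mix. The new ingredients overcome this by showing that
\begin{enumerate}[label=$(\roman*)$]
\item a gate on any edge can be written using constantly many last-layer gates and exact symmetries of the planted distribution, and
\item a last-layer gate is the commutator of a rotation for a wrong candidate and a rotation for the correct one.
\end{enumerate}

\subsection{Overview of the Learning Algorithm}

Suppose the last-layer gate on an edge $f$ has label $p$, and let $a$ be a candidate. Pick a two-site unitary $V$. Apply $V$ to the output on $f$, and replace $G_a$ by $VG_a$ in the gateset. Call this operation $J_a(V)$.

If $a=p$, the new circuit is the one prescribed by the new gateset, and that gateset is still Haar distributed. No test can notice the operation. If $a\ne p$, we use the distinguisher to build a test that does notice it. The test needs the labels of $O_k(1)$ nearby gates as a hint. The learner tries all $M^{O_k(1)}$ hints and discards $a$ if any of them reveals a change. A false hint cannot eliminate $p$, because the invariance at $p$ is exact. Once a layer is known, the learner undoes it and continues.

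\subsection{Overview of the Invariance Gap Proof}

The test for a wrong candidate is built in three steps.

\textbf{Reduction to One Extra Gate.} Appending a design of sufficiently high order makes a planted sample look null, so the distinguisher notices the design. By a hybrid argument, some test notices a single gate appended directly to the planted circuit. This gate may lie on any edge.

\textbf{Reduction to the Last Layer.} Conjugation by SWAP gates moves the extra gate onto a last-layer edge. One of the SWAPs lies on the original edge. We absorb it into the most recent gate on that edge and update the gateset accordingly. It occurs twice, so the two updates cancel. A lattice symmetry then moves the last-layer edge to $f$.

\textbf{Reduction to a Wrong Candidate.} When $a\ne p$, the operations $J_a(A)$ and $J_p(B)$ change different entries of the gateset. Their commutator leaves the gateset alone and appends $ABA^\dagger B^\dagger$ on $f$, which can be any gate up to phase. This commutator is noticeable and $J_p$ is not. Hence $J_a$ is noticeable.

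\section{LLM Methodology}

The question, the proofs and the exposition were produced by an LLM. They have not been checked by a human or by a proof assistant.

\section{Preliminaries}

\subsection{Notation and Architecture}

We write $q=2^\ell$, $c=2k$ and $L=nd/2$. The sites are $\Lambda=(\mathbb{Z}/w\mathbb{Z})^k$, where $w\ge4$ is even and $n=w^k$. For $t=(s-1)k+i$ with $i\in[k]$, layer $t$ is the perfect matching $\cM_t$ that joins each site $z$ with $z_i\equiv s\pmod2$ to its successor in direction $i$. This is the architecture of~\cite{AHS26}. Any $c$ consecutive layers partition the edges of the lattice.

A \emph{location} is a pair $g=(t,e)$ with $e\in\cM_t$. Call a site \emph{even} if its coordinate sum is even. We write $W_e$ for the gate $W\in\U(q^2)$ placed on $e$, with its first tensor factor on the even endpoint.

Let $\Sigma$ be the group generated by the translations $z_i\mapsto z_i+2$ and the double reflections $(z_i,z_j)\mapsto(1-z_i,1-z_j)$ for $i\ne j$. These maps preserve every layer and the set of even sites. Every even site can be sent to the origin, by reflecting its odd coordinates in pairs and then translating. Hence $\Sigma$ acts transitively on the edges of each layer and respects the order of tensor factors.

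Access to a unitary is access to its channel, so global phases play no role. Each sample, copy or query costs at least one time step, and a known two-site gate costs $\poly(q)$ steps. We treat matrices and arithmetic on them as exact.\footnote{Suppose the gates are given to $b$ bits, as in~\cite{AHS26}. The learner can multiply each decoded matrix by a uniformly random element of the ball of radius $2^{-b/2}$ around the identity. The result is within total variation distance $\poly(q)2^{-b/2}$ of the same perturbation of the ideal matrix, which is exactly Haar. The circuit changes by $L\poly(q)2^{-b/2}$ in norm. For $b\ge n$, these errors are negligible for polynomial-time algorithms.} A task is \emph{hard} if no polynomial-time algorithm solves it for infinitely many $n$. An ensemble is \emph{pseudorandom} if every polynomial-time algorithm has negligible advantage in distinguishing it from Haar random. Advantages are signed, and we negate an output when needed to make its advantage positive.

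\subsection{Designs and Commutators}

We use the following theorem of Brand\~ao, Harrow and Horodecki~\cite{BHH16}. Let $R$ be a product of $m$ Haar random two-qubit gates on uniformly random neighboring pairs in a line of $N$ qubits. Then for every $s\ge1$,
\begin{equation}\label{eq:bhh}
\left\|\E\big[R^{\otimes s}\otimes\overline R^{\otimes s}\big]-\E_{H\sim\mathrm{Haar}}\big[H^{\otimes s}\otimes\overline H^{\otimes s}\big]\right\|\le\big(1-1/\poly(N,s)\big)^m.
\end{equation}

\begin{lemma}\label{lem:design}
For every $T$ and $\eta>0$, one can efficiently sample a circuit $R$ of $m=\poly(n,\ell,T,\log(1/\eta))$ gates on lattice edges that no algorithm making $T$ queries to $R$ and $R^\dagger$ distinguishes from Haar random with advantage more than $\eta$.
\end{lemma}
\begin{proof}
Order the $n\ell$ qubits along a Hamiltonian path of the lattice, so that neighboring qubits lie in a common edge. By adding dummy queries, we may assume that the algorithm makes $s=2T$ queries alternating between $R$ and $R^\dagger$. Expand each query in matrix units. The acceptance probability becomes a sum of $q^{4ns}$ terms, each an entry of $R^{\otimes s}\otimes\overline R^{\otimes s}$ times a coefficient of modulus at most one. Choose $m$ so that~\eqref{eq:bhh} is at most $\eta q^{-4ns}$.
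\end{proof}

We also need a classical fact.

\begin{lemma}\label{lem:comm}
Given $V\in\U(N)$, one can efficiently find $A,B\in\U(N)$ with $ABA^\dagger B^\dagger=V$ up to a phase.
\end{lemma}
\begin{proof}
Rescale so that $\det V=1$, and work in a basis where $V=\mathrm{Diag}(\lambda_1,\dots,\lambda_N)$. Let $A$ be diagonal with entries $\alpha_j=\lambda_1\cdots\lambda_j$, and let $B\ket j=\ket{j+1\bmod N}$. Since $\alpha_N=1$, the commutator is diagonal with entries $\alpha_j/\alpha_{j-1}=\lambda_j$.
\end{proof}

\section{Learning Random Circuits from a Distinguisher}

\paragraph{Setup.} We write a sample as $S=(\cN,U)$, and write $\cD_x$ for the planted distribution of the labeling $x$. A \emph{move} is a map $(\cN,U)\mapsto(\cN',RU)$, where the gateset $\cN'$ and the circuit $R$ are efficiently computable from $\cN$. In each access model, access to $S$ lets us simulate access to its image under a move. The two basic moves are
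\begin{align*}
P_e(W)&:(\cN,U)\mapsto(\cN,\ W_eU),\\
J_{e,a}(V)&:(\cN,U)\mapsto(\cN\text{ with }G_a\text{ replaced by }VG_a,\ V_eU).
\end{align*}
We allow $W$ to be a function of $\cN$. The matrix $V$ never depends on the sample.

A \emph{test} $\cT$ receives a challenge sample, may draw further samples from $\cD_x$, and accepts or rejects. Its advantage against a move $\Phi$ is
\[
\Adv_x(\cT,\Phi)=\Pr_{S\sim\cD_x}[\cT\text{ accepts }S]-\Pr_{S\sim\cD_x}[\cT\text{ accepts }\Phi(S)].
\]
Let $\cT\circ\Phi$ be the test that applies $\Phi$ to its challenge and then runs $\cT$. Telescoping gives
\begin{equation}\label{eq:tele}
\Adv_x(\cT,\Phi_m\circ\dots\circ\Phi_1)=\sum_{j=1}^m\Adv_x(\cT\circ\Phi_m\circ\dots\circ\Phi_{j+1},\ \Phi_j).
\end{equation}
In the $j$th term, $\Phi_j$ acts directly on a planted sample. That term is therefore zero whenever $\Phi_j$ preserves $\cD_x$.

\paragraph{Padding.} Let $t\le d$, and consider depth-$t$ samples with gatesets of size $M-(d-t)n/2$. To \emph{pad} a sample, append layers $t+1,\dots,d$ of fresh Haar gates, add these gates to the end of the gateset, and reorder the gateset by a uniform permutation of $[M]$. The same permutation is used for all samples. Padding sends planted samples to planted samples for a uniform depth-$d$ labeling. It sends null samples to null samples. Thus a distinguisher at depth $d$ gives one at depth $t$ with the same advantage.

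\paragraph{Learning Algorithm.} Our starting point is the following observation.

\begin{lemma}[Exact Invariance]\label{lem:exact}
Let $x$ be a depth-$t$ labeling and $g=(t,f)$. Then $J_{f,x_g}(V)$ preserves $\cD_x$ for every $V$.
\end{lemma}
\begin{proof}
The label $x_g$ occurs only at $g$, and no gate follows $g$. So the move sends $(\cN,U_{\cN,x})$ to $(\cN',U_{\cN',x})$. By Haar invariance, $\cN'$ has the same law as $\cN$.
\end{proof}

Our key technical statement is a computational converse. For a location $g$ in layer $t$, let $F(g)$ be the set of locations in layers $\max(1,t-c+1),\dots,t$ whose edges are within distance $\rho$ of the edge of $g$. Here $\rho$ is a sufficiently large constant depending only on $k$, so $|F(g)|=O_k(1)$. A \emph{hint} is an injective map $y:F(g)\to[M]$.

\begin{lemma}[Invariance Gap]\label{lem:gap}
Let $g=(t,f)$. Suppose that $t<c$, or that we are given a depth-$t$ distinguisher with advantage $\eps$ that runs in time $T$ and uses $r$ samples. There is a sampler that takes a label $a$ and a hint $y$, and outputs a test $\cT$ and a unitary $V$, with the following property. For every labeling $x$ and every $a\ne x_g$, the hint $y=x|_{F(g)}$ gives
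\[
\E\,\Adv_x\big(\cT,J_{f,a}(V)\big)\ge\gamma,\qquad\text{where }\gamma^{-1}=\poly_k(n,\ell,T,\eps^{-1}).
\]
On all inputs, the sampler and the test run in time $\poly_k(M,q,T,\eps^{-1})$. The test draws at most $r-1$ further samples, and none if $t<c$.
\end{lemma}

We prove this lemma in Section~\ref{sec:gap} and first finish the proof of the theorem. Define a random variable $Z(a,y)$ as follows. Run the sampler, draw a planted sample $S$, and toss a fair coin. On heads, run $\cT$ on $S$ and output $1$ if it accepts. On tails, run $\cT$ on $J_{f,a}(V)(S)$ and output $-1$ if it accepts. Otherwise output $0$. The mean $\mu(a,y)$ of $Z(a,y)$ is half the expected advantage, so the two lemmas give
\begin{equation}\label{eq:mu}
\mu(x_g,y)=0\ \text{ for every }y,\qquad\mu(a,x|_{F(g)})\ge\gamma/2\ \text{ for every }a\ne x_g.
\end{equation}

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
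For $t=d,d-1,\dots,1$:
\begin{enumerate}
\item \textbf{Prepare samples of the prefix circuit:} In each fresh sample, undo the layers already learned and delete their gates from the gateset.
\item \textbf{Measure the failure of invariance:} For every location $g$ in layer $t$, remaining label $a$ and hint $y$, estimate $\mu(a,y)$ to within $\gamma/5$, using the padded distinguisher.
\item \textbf{Choose the invariant label:} Assign to $g$ the label $a$ whose largest estimate, over all hints, is smallest.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take one value of $\gamma$ that works for all $t$. If the layers after $t$ are correct, the first step produces exact planted samples for the restriction of $x$ to the first $t$ layers. If the estimates are accurate, then by~\eqref{eq:mu} the true label scores at most $\gamma/5$ and every other label scores at least $3\gamma/10$. So layer $t$ is also correct.

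\emph{Success probability.} There are at most $K=LM^{O_k(1)}$ estimates. By Hoeffding's inequality, $O(\gamma^{-2}\log(2K/\delta))$ independent runs make each one accurate except with probability $\delta/K$, conditioned on the preceding stages being correct. A union bound gives success probability at least $1-\delta$.

\emph{Running time.} Each run takes time $\poly_k(M,q,T,\eps^{-1})$, and $L\le M$. This gives the stated bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equiv}]
Theorem~\ref{thm:main} gives $(i)\Rightarrow(ii)$, and $(ii)\Rightarrow(iii)$ is immediate. For $(iii)\Rightarrow(iv)$, take $s=0$ and run the learned labeling with the new gateset.

For $(iv)\Rightarrow(i)$ we use the test of~\cite{JLS18}. Apply a swap test to the cloner's output and $s+1$ further copies of the state. It accepts with probability $(1+\phi)/2$, where $\phi$ is the expected fidelity. In a null sample, the state is Haar random and independent of all other data, so Werner's bound~\cite{Wer98} gives $\phi\le(s+1)/(q^n+s)$. The advantage is therefore inverse polynomial.

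Finally, the labels are distinct, so a planted sample with its gateset discarded is exactly a circuit of independent Haar gates. A distinguisher for that ensemble solves $(i)$. All the reductions preserve $n$, which proves the last assertion.
\end{proof}

\subsection{Proof of Invariance Gap (Lemma~\ref{lem:gap})}\label{sec:gap}

The proof has three components.
\begin{enumerate}
\item We turn the distinguisher into a test that detects one extra gate.
\item We replace this gate by a Haar random gate on the prescribed last-layer edge.
\item We write that gate as a commutator involving the wrong candidate.
\end{enumerate}

\subsubsection{Detecting One Extra Gate}

Let $m$ be the circuit size in Lemma~\ref{lem:design} for $T$ queries and $\eta=\eps/(2r)$.

\begin{lemma}\label{lem:one}
From the distinguisher, one can efficiently sample a test $\cT$, an edge $e$ and a gate $W$ such that, for an independent uniform labeling $x$,
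\[
\E\,\Adv_x(\cT,P_e(W))\ge\eps/(2rm).
\]
\end{lemma}
\begin{proof}
Draw independent circuits $R_1,\dots,R_r$ from Lemma~\ref{lem:design}, and regard each as the move that appends it. Let $S_1,\dots,S_r$ be planted samples. If the $R_j$ were Haar random, the $R_j(S_j)$ would be independent null samples. Replacing the $R_j$ by Haar unitaries one at a time changes the acceptance probability by at most $r\eta=\eps/2$ in total. So the distinguisher separates $(S_j)_j$ from $(R_j(S_j))_j$ with advantage at least $\eps/2$.

Choose $i\in[r]$ uniformly. On a challenge $S$, let $\cT_0$ run the distinguisher on
\[
S_1,\dots,S_{i-1},\ S,\ R_{i+1}(S_{i+1}),\dots,R_r(S_r).
\]
Telescoping over $i$ gives $\E\,\Adv_x(\cT_0,R_i)\ge\eps/(2r)$. Now apply~\eqref{eq:tele} to the $m$ gates of $R_i$, and output the test and the gate of a uniformly random term.
\end{proof}

\subsubsection{Moving the Gate to the Last Layer}

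Call $P_f(W')$ a \emph{top move} if $f\in\cM_t$. Recall that $W'$ may depend on the gateset.

\begin{lemma}\label{lem:word}
Let $t\ge c$, and let $x$ be a depth-$t$ labeling. Every move $P_e(W)$ is a composition of $O_k(1)$ moves, each of which is a top move or preserves $\cD_x$. The positions and edges of the top moves depend only on $e$, and these edges are within distance $O_k(1)$ of $e$. All the moves are efficiently computable from $W$ and the labels in the last $c$ layers within distance $O_k(1)$ of $e$.
\end{lemma}
\begin{proof}
There is a unique $j\in\{0,\dots,c-1\}$ with $e\in\cM_{t-j}$. We use induction on $j$. If $j=0$, then $P_e(W)$ is a top move.

Let $j\ge1$ and $h=(t-j,e)$. Write $\cN^h$ for the gateset in which $G_{x_h}$ is replaced by $\Sw\cdot G_{x_h}$. Let $C_h=C_h(\cN)$ be the circuit formed by the gates strictly after $h$ in its forward lightcone. It has fewer than $2^{j+1}$ gates and does not involve $G_{x_h}$. When $\Sw_e$ is conjugated by the later layers, all gates outside this lightcone cancel. Hence
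\[
U_{\cN^h,x}=C_h\,\Sw_e\,C_h^\dagger\,U_{\cN,x}.
\]
Since $\cN^h$ has the same law as $\cN$, the move
\[
X:(\cN,U)\mapsto(\cN^h,\ C_h\,\Sw_e\,C_h^\dagger\,U)
\]
preserves $\cD_x$. Now append $C_h$, apply $X$, and append $C_h^\dagger$. The resulting move is
\[
Y:(\cN,U)\mapsto(\cN^h,\ \Sw_e\,U).
\]
The gates of $C_h$ lie on edges of layers after $t-j$. By the induction hypothesis, $Y$ has a decomposition of the required form.

Write $e=\{v,v'\}$, and let $f=\{u,v\}$ be the edge of $\cM_t$ at $v$. Since $j\ge1$, we have $u\ne v'$. With subscripts listing the tensor factors in order, every two-site unitary $A$ satisfies
\[
\Sw_{uv}\,\Sw_{vv'}\,A_{uv}\,\Sw_{vv'}\,\Sw_{uv}=A_{vv'}.
\]
Therefore
\begin{equation}\label{eq:word}
P_e(W)=P_f(\Sw)\circ Y\circ P_f(\widetilde W)\circ Y\circ P_f(\Sw),
\end{equation}
where $\widetilde W(\cN)$ is $W(\cN^h)$, with its tensor factors exchanged if the orientations of $e$ and $f$ require it. Indeed, the middle move sees the gateset $\cN^h$, and $(\cN^h)^h=\cN$. For the same reason, the second use of $Y$ restores the original gateset.

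If $L_j$ bounds the length of the decomposition for indices up to $j$, then we may take $L_j=5+4\cdot2^{j+1}L_{j-1}$. Each level of the recursion moves a distance of at most $c+1$. There are fewer than $c$ levels, which proves the remaining claims.
\end{proof}

\begin{lemma}\label{lem:top}
Under the hypotheses of Lemma~\ref{lem:gap}, given the hint $x|_{F(g)}$, one can efficiently sample a test $\cT$ such that for every $x$,
\[
\E\,\Adv_x(\cT,P_f(H))\ge2\gamma,
\]
where $H\in\U(q^2)$ is Haar random and independent of $\cT$.
\end{lemma}
\begin{proof}
First let $t\ge c$, and take $x$ uniform for the moment. Sample a test and a gate from Lemma~\ref{lem:one}, and decompose the gate by Lemma~\ref{lem:word}. By adding identity moves, we may assume that there are always exactly $\kappa=O_k(1)$ top moves. Only these contribute to~\eqref{eq:tele}. Choosing one uniformly gives a test $\cT_1$ and a top move $\Phi=P_{f'}(W')$ with
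\[
\E\,\Adv_x(\cT_1,\Phi)\ge\eps/(2\kappa rm).
\]
For $\rho$ large enough, $\cT_1$ and $\Phi$ use only the labels on $F(g')$, where $g'=(t,f')$.

\emph{Making the gate Haar random.} Conditioned on a sample $S$, the matrix $W'(\cN)H$ is Haar random. So $\Phi(P_{f'}(H)(S))$ and $P_{f'}(H)(S)$ have the same law, and
\[
\Adv_x(\cT_1,\Phi)=\E_H\Adv_x(\cT_1,P_{f'}(H))-\E_H\Adv_x(\cT_1\circ\Phi,P_{f'}(H)).
\]
Let $\cT_2$ be $\cT_1$ or the negation of $\cT_1\circ\Phi$, each with probability $1/2$. Then
\begin{equation}\label{eq:avg}
\E\,\Adv_x(\cT_2,P_{f'}(H))\ge2\gamma,\qquad\gamma:=\eps/(8\kappa rm).
\end{equation}
Let $\omega$ denote all the coins used to choose $\cT_2$ and $f'$. They are independent of $x$, and $\cT_2$ is determined by $\omega$ and $x|_{F(g')}$.

\emph{Fixing the edge and the labeling.} Now let $x$ be arbitrary. Draw $\omega$, choose $\sigma\in\Sigma$ with $\sigma f=f'$, and draw a uniform permutation $\pi$ of $[M]$. Let $\Pi_\sigma$ be the unitary that permutes the sites by $\sigma$, and define
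\[
\Theta(\cN,U)=\big((G_{\pi^{-1}(a)})_{a\in[M]},\ \Pi_\sigma U\Pi_\sigma^\dagger\big).
\]
This map can be simulated in every access model, because $\Pi_\sigma^\dagger\ket0=\ket0$. It sends $\cD_x$ to $\cD_{x'}$ for $x'=\pi\circ x\circ\sigma^{-1}$, and it satisfies $\Theta\circ P_f(H)=P_{f'}(H)\circ\Theta$. The labeling $x'$ is uniform and independent of $\omega$, and $x'|_{F(g')}$ can be computed from $x|_{F(g)}$. Let $\cT$ apply $\Theta$ to its challenge and to all further samples, and then run $\cT_2$ with the hint $x'|_{F(g')}$. Its expected advantage is the left side of~\eqref{eq:avg}.

\emph{The first layers.} Finally, let $t<c$. Let $B$ be the backward lightcone of $g$, including $g$, and let $\Lambda_B$ be the set of sites it touches. Let $B^+$ be the union of $B$ with the forward lightcones of its locations. For $\rho$ large enough, $B^+\subseteq F(g)$. Write $U_B$ and $U_{B^+}$ for the corresponding subcircuits.

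The test applies $U_{B^+}^\dagger$ to the output state and accepts if every site of $\Lambda_B$ is measured to be zero. Every gate touching $\Lambda_B$ belongs to $B^+$, so a planted sample is always accepted. No gate of $B^+\setminus B$ touches $f$, so $U_{B^+}^\dagger H_fU_{B^+}=U_B^\dagger H_fU_B$. If $\varrho$ is the reduced state of $U_B\ket0$ on $f$, the acceptance probability after $P_f(H)$ is
\[
\E_H|\Tr(\varrho H)|^2=\Tr(\varrho^2)/q^2\le1/4.
\]
The advantage is at least $3/4$, so $\gamma=3/8$ works in this case.
\end{proof}

\subsubsection{Putting Everything Together}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
The correct hint contains $p=x_g$. Sample $\cT$ and $H$ as in Lemma~\ref{lem:top}, and use Lemma~\ref{lem:comm} to write $H=ABA^\dagger B^\dagger$ up to a phase. Since $a\ne p$,
\[
P_f(H)=J_{f,a}(A)\circ J_{f,p}(B)\circ J_{f,a}(A^\dagger)\circ J_{f,p}(B^\dagger).
\]
Indeed, the right side multiplies $G_a$ by $AA^\dagger$, multiplies $G_p$ by $BB^\dagger$, and appends the commutator to the circuit.

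Apply~\eqref{eq:tele}. The matrices $A$ and $B$ are independent of the sample, so the two terms with label $p$ vanish by Lemma~\ref{lem:exact}. The two terms with label $a$ have expected sum at least $2\gamma$. The sampler picks one of them uniformly and outputs its test and its unitary $V\in\{A,A^\dagger\}$.

For any other input $(a,y)$, the sampler follows the same instructions with $y$ in place of $x|_{F(g)}$. These still define a test and a unitary within the stated resources, which is all the lemma requires.
\end{proof}

\section{The Last-Gate Test}

\begin{proof}[Proof of Theorem~\ref{thm:last}]
Fix a location $g$ in layer $d$ and put $F=F(g)$.

\emph{From pseudorandomness to hardness.} Given challenges at depth $d-c$, append the last $c$ layers ourselves. In case $(a)$ we do this by padding. In case $(c)$ we use one random labeling and fresh gatesets. Run the algorithm for the task and accept if its answer is right.

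If the challenges come from the circuit ensemble, the algorithm receives its intended input. If they are Haar random, its input is independent of the secret. It then does no better than chance in cases $(a)$ and $(b)$, and succeeds with probability at most $1/(n/2)!$ in case $(c)$. An algorithm for the task therefore gives a distinguisher. In case $(c)$ the distinguisher uses polynomially many independent challenges. A hybrid argument reduces this to one, with Lemma~\ref{lem:design} simulating the Haar random challenges.

\emph{From hardness to pseudorandomness.} Suppose a polynomial-time distinguisher at depth $d$ has inverse polynomial advantage. We solve the task in each case.

$(a)$ Here $r=1$, so $Z(a,y)$ can be generated from the one available sample. Let $\mathcal Y$ be the set of hints. For $y\in\mathcal Y$, define $Z'(y)$ by tossing a fair coin. On heads it is $Z(a,y)$ for a uniform label $a$. On tails it is $-Z(y_g,y')$ for a uniform hint $y'$. For uniform $y$, the two cases have opposite means, so $\E Z'(y)=0$. By~\eqref{eq:mu},
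\[
\E Z'(x|_F)\ge\tfrac12\left(1-\tfrac1M\right)\tfrac\gamma2\ge\tfrac\gamma8.
\]
Draw $y$ uniformly and generate $Z'(y)$. Output $y$ with probability $(1+Z'(y))/2$, and otherwise output a new uniform hint. The guess is right with probability
\[
\frac1{|\mathcal Y|}\left(\frac{1+\E Z'(x|_F)}2+\frac12\right)\ge\frac{1+\gamma/16}{|\mathcal Y|}.
\]
Since $|\mathcal Y|\le M^{O_k(1)}$, the advantage is inverse polynomial.

$(b)$ Let $\cG$ be the gateset and $\cD$ the circuit distribution. Write $\cT(\cD)$ for the acceptance probability of a test $\cT$. Compile each gate of the design into $\cG$ by the Solovay--Kitaev theorem, which achieves error $\eta$ with $\mathrm{polylog}(1/\eta)$ gates and time~\cite{DN06}. The proof of Lemma~\ref{lem:one} then gives a random test $\cT$, edge $e$ and gate $G\in\cG$ with
\[
\E[\cT(\cD)-\cT(G_e\cD)]\ge\gamma'=1/\poly(n).
\]
Since $\cD$ is invariant under $\Sigma$, we may assume that $e$ contains the even site of $g$.

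Let $F'\subseteq F$ consist of the last location $h$ on $e$ and its forward lightcone. Let $\cD^y$ be $\cD$ conditioned on the gates of $F'$ being $y$. Take $y^0$ to be the identity everywhere, and $y^1$ to be $G$ at $h$ and the identity elsewhere. Then $G_e\cD^{y^0}=\cD^{y^1}$, so
\[
\cT(\cD)-\cT(G_e\cD)=\big[\cT(\cD)-\cT(\cD^{y^1})\big]+\big[\cT(G_e\cD^{y^0})-\cT(G_e\cD)\big].
\]
Choosing a bracket at random gives a test $\cT'$ and an assignment $y$ with $\E[\cT'(\cD^y)-\cT'(\cD)]\ge\gamma'/2$. Guess $y$ on $F'$ if $\cT'$ accepts, and guess uniformly otherwise. Guess uniformly on $F\setminus F'$. The success probability is
\[
|\cG|^{-|F|}\,\E\big[1+\cT'(\cD^y)-\cT'(\cD)\big]\ge|\cG|^{-|F|}(1+\gamma'/2).
\]

$(c)$ With its gateset discarded, a sample is a depth-$d$ circuit of independent Haar gates, so the distinguisher applies. For $t\ge c$, the proofs of Lemmas~\ref{lem:exact} and~\ref{lem:gap} use labels only in the last $c$ layers. They use the earlier layers only through the action of $\Sigma$, which preserves the law of hidden Haar gates. Both lemmas therefore hold for these samples, and the first round of the learning algorithm recovers layer $d$.
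\end{proof}

\section{Hardness for Statistical Queries}

We use the variance method for quantum statistical queries~\cite{AHSc23,Nie23}. The first lemma is a standard second moment estimate; see~\cite{DHB22,Nap22} for the technique. The second lemma transfers it to a gateset that is known to the algorithm. Put
\[
\theta=\frac{2q}{q^2+1}\le q^{-1/4},\qquad\beta=q^{-n}+\theta^{\lfloor d/c\rfloor},\qquad\Delta_O(U)=\bra0U^\dagger OU\ket0-q^{-n}\Tr O.
\]

\begin{lemma}\label{lem:var}
For a depth-$d$ circuit of independent Haar gates and any observable with $\|O\|\le1$, we have $\E\Delta_O(U)^2\le\beta$.
\end{lemma}
\begin{proof}
For $A\subseteq\Lambda$, let $\mathsf S_A$ exchange two copies of the sites in $A$. Consider averaging over conjugation by two copies of a Haar gate on $e$. This fixes $\mathsf S_A$ unless $e$ has exactly one endpoint in $A$, in which case the result is
\[
\tfrac\theta2\,(\mathsf S_{A\cup e}+\mathsf S_{A\setminus e}).
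\]
Evolving $\mathsf S_A$ backward through the circuit thus gives a nonnegative combination of operators $\mathsf S_{A'}$. The sets $\emptyset$ and $\Lambda$ are absorbing. Any other set is split at least once in $c$ consecutive layers, because the lattice is connected. So the total weight on the other sets is at most $\theta^{\lfloor d/c\rfloor}$.

Now compare the input $\ket0$ with a Haar random input, whose output is Haar random. For both inputs, $\mathsf S_{A'}$ has expectation in $[0,1]$, and the expectation is $1$ when $A'\in\{\emptyset,\Lambda\}$. Hence the expectations of $\mathsf S_A$ in the two output ensembles differ by at most $\theta^{\lfloor d/c\rfloor}$.

Let $\mathsf P\ne I$ be a Pauli operator that is nontrivial exactly on the sites in $A$. Both ensembles are invariant under single-site unitaries, so we may replace $\mathsf P\otimes\mathsf P$ by its average
\[
\bigotimes_{u\in A}\frac{q\,\mathsf S_u-I}{q^2-1}.
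\]
This is a combination of operators $\mathsf S_{A'}$ whose coefficients have absolute sum $(q-1)^{-|A|}\le1$. A Haar random state has $\E\langle\mathsf P\rangle^2=1/(q^n+1)$, so the circuit has $\E\langle\mathsf P\rangle^2\le\beta$.

Finally, write $O=\sum_{\mathsf P}o_{\mathsf P}\mathsf P$, where $\sum o_{\mathsf P}^2\le1$. The output ensemble is invariant under Pauli operators, which removes the cross terms. Thus $\E\Delta_O^2=\sum_{\mathsf P\ne I}o_{\mathsf P}^2\,\E\langle\mathsf P\rangle^2\le\beta$.
\end{proof}

\begin{lemma}\label{lem:good}
Let $M\ge9n\ell q^8L^2$. With probability at least $1-q^{-n}$ over $\cN$, every observable with $\|O\|\le1$ satisfies $\E_x\Delta_O(U_{\cN,x})^2\le3\beta$, where $x$ is a uniform labeling.
\end{lemma}
\begin{proof}
Let $\mathcal F$ be the span of the functions $G\mapsto G_{ij}\overline{G_{i'j'}}$ on $\U(q^2)$. It has dimension $K\le q^8$. Let $\varphi(G)\in\mathbb C^K$ list the values of an orthonormal basis. Then $\E\varphi\varphi^*=I$. Since $\mathcal F$ is invariant under left translation, $\|\varphi(G)\|^2$ is constant, and so equals $K$.

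The matrix Chernoff bound~\cite{Tro12} concerns a sum of independent positive semidefinite $K\times K$ matrices, each of norm at most $R$, whose mean is $MI$. For $0<\eta\le1$, the norm of the sum exceeds $(1+\eta)M$ with probability at most $Ke^{-\eta^2M/(3R)}$. Taking $R=K$ and $\eta=1/L$ gives
\[
\frac1M\sum_{a=1}^M\varphi(G_a)\varphi(G_a)^*\preceq\left(1+\frac1L\right)I,
\]
except with probability $q^8e^{-3n\ell}\le q^{-n}$.

As a function of the $L$ gates, $\Delta_O$ belongs to $\mathcal F^{\otimes L}$. Take the $L$th tensor power of the last inequality and apply Lemma~\ref{lem:var}. For independent uniform labels, we obtain $\E\Delta_O^2\le(1+1/L)^L\beta\le e\beta$. These labels are distinct with probability at least $1-L^2/(2M)\ge0.99$. Conditioning on this event proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
The hypothesis on $M$ implies that of Lemma~\ref{lem:good}. Let the oracle answer $q^{-n}\Tr O$ whenever this value is within tolerance. Consider the run in which every query receives this answer. Its queries and its output are independent of $x$.

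All its gatesets satisfy Lemma~\ref{lem:good}, except with probability $Qq^{-n}$. For such gatesets, Markov's inequality shows that each answer is within tolerance except with probability $3\beta/\tau^2$ over $x$. If all the answers are within tolerance, the actual run agrees with this one. There are at least $(M/2)^L\ge q^n$ labelings, so the success probability is at most
\[
Qq^{-n}+3Q\beta/\tau^2+q^{-n}\le5Q\beta/\tau^2.\qedhere
\]
\end{proof}

\begingroup\small
\begin{thebibliography}{BFKL93}
\bibitem[AHS26]{AHS26} S. Arunachalam, Q. Huang and M. Sinha. Learning random quantum circuits and the emergence of pseudorandomness. arXiv:2609.39821.
\bibitem[AHSc23]{AHSc23} S. Arunachalam, V. Havl\'i\v{c}ek and L. Schatzki. On the role of entanglement and statistics in learning. NeurIPS 2023.
\bibitem[App13]{App13} B. Applebaum. Pseudorandom generators with long stretch and low locality from random local one-way functions. \emph{SIAM J. Comput.} 42, 2013.
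\bibitem[BFKL93]{BFKL93} A. Blum, M. Furst, M. Kearns and R. Lipton. Cryptographic primitives based on hard learning problems. CRYPTO 1993.
\bibitem[BHH16]{BHH16} F. Brand\~ao, A. Harrow and M. Horodecki. Local random quantum circuits are approximate polynomial-designs. \emph{Commun. Math. Phys.} 346, 2016.
\bibitem[CL26]{CL26} A. Cojocaru and L. Lewis. Equivalence between average-case hardness of learning and cryptography for mixed quantum states. arXiv:2608.14331.
\bibitem[DHB22]{DHB22} A. Dalzell, N. Hunter-Jones and F. Brand\~ao. Random quantum circuits anticoncentrate in log depth. \emph{PRX Quantum} 3, 2022.
\bibitem[DHP26]{DHP26} J. Dujmovic, J. Haferkamp and A. Poremba. On the pseudorandomness of simple quantum processes. arXiv:2610.02100.
\bibitem[DN06]{DN06} C. Dawson and M. Nielsen. The Solovay--Kitaev algorithm. \emph{Quantum Inf. Comput.} 6, 2006.
\bibitem[FGSY25]{FGSY25} B. Fefferman, S. Ghosh, M. Sinha and H. Yuen. The hardness of learning quantum circuits and its cryptographic applications. arXiv:2504.15343.
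\bibitem[FGZ24]{FGZ24} B. Fefferman, S. Ghosh and W. Zhan. Anti-concentration for the unitary Haar measure and applications to random quantum circuits. arXiv:2407.19561.
\bibitem[HH24]{HH24} T. Hiroka and M.-H. Hsieh. Computational complexity of learning efficiently generatable pure states. Preprint, 2024.
\bibitem[HKM95]{HKM95} C. Harpes, G. Kramer and J. Massey. A generalization of linear cryptanalysis and the applicability of Matsui's piling-up lemma. EUROCRYPT 1995.
\bibitem[JLS18]{JLS18} Z. Ji, Y.-K. Liu and F. Song. Pseudorandom quantum states. CRYPTO 2018.
\bibitem[KW26]{KW26} S. Kordonowy and J. Watkins. Proper learning of shallow all-to-all quantum circuits. arXiv:2608.20162.
\bibitem[Nap22]{Nap22} J. Napp. Quantifying the barren plateau phenomenon for a model of unstructured variational ans\"atze. arXiv:2203.06174.
\bibitem[Nie23]{Nie23} A. Nietner. Unifying (quantum) statistical and parametrized (quantum) algorithms. arXiv:2310.17716.
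\bibitem[Reg09]{Reg09} O. Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{J. ACM} 56, 2009.
\bibitem[SHH25]{SHH25} T. Schuster, J. Haferkamp and H.-Y. Huang. Random unitaries in extremely low depth. \emph{Science} 389, 2025.
\bibitem[Tro12]{Tro12} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem[TV25]{TV25} K. Z. Tan and P. N. Vasudevan. Improved search-to-decision reduction for random local functions. arXiv:2510.02944.
\bibitem[Wer98]{Wer98} R. Werner. Optimal cloning of pure states. \emph{Phys. Rev. A} 58, 1998.
\bibitem[Yao82]{Yao82} A. Yao. Theory and applications of trapdoor functions. FOCS 1982.
\end{thebibliography}
\endgroup
\end{document}
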